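# No-Shorting Mean-Variance Portfolio Selection by a Single Completion of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Li, Zhou and Lim on continuous-time mean-variance portfolio selection without short-selling. The hypotheses are theirs: the coefficients are deterministic and bounded, the volatility is uniformly non-degenerate, every appreciation rate exceeds the interest rate, and the target mean is at least the riskless terminal wealth. Under these hypotheses the completion of squares from the unconstrained theory survives as an inequality, provided that the state is replaced inside the square by its absolute value. Itô's formula for one smooth quadratic function then gives the efficient strategy, its uniqueness and the efficient frontier. The proof needs no viscosity solution, local time, adjoint process or duality theorem.

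**Keywords-** mean-variance portfolio selection, no-shorting constraint, efficient frontier, stochastic LQ control, completion of squares

**AMS subject classifications.** 91G10, 93E20

**Abbreviated Title.** No-Shorting Portfolios by Completion of Squares

## 1 Introduction

Markowitz [11] posed portfolio selection as the minimization of variance for a prescribed mean. His model was carried to several periods by Li and Ng [5], and to continuous time by Zhou and Li [15], who treated it as a stochastic linear-quadratic (LQ) control problem. Without constraints on the portfolio, that problem is solved by one Riccati equation and a completion of squares.

Li, Zhou and Lim [9] found the efficient strategies and the efficient frontier when stocks may not be sold short. The value function of their auxiliary LQ problem consists of two quadratic pieces, and its second derivative jumps where they meet. They construct the pieces from two Riccati equations, check that the result is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, and apply a nonsmooth verification theorem and Lagrange duality. Their modified market price of risk comes from Xu and Shreve [13].

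Several other approaches are now available, usually in more general models. Hu and Zhou [3] keep the two Riccati equations and verify optimality by Tanaka's formula. Czichowsky and Schweizer [1] obtain the two-piece structure for semimartingale prices. Labbé and Heunis [4] use convex duality. Li and Xu [8] pass through an HJB equation to a market without portfolio constraints and then use the martingale method. Recently Li, Li, Li and Luo [6] recovered the frontier from a mean-field problem, under a sign condition on excess returns like the one used here. They need only one Riccati-type equation, and they verify optimality through an adjoint backward equation and a variational inequality. It is also known that the optimal wealth never crosses the curve on which the two pieces meet; see [6, 7, 12]. This fact alone does not prove optimality, because a competing portfolio may cross the curve.

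The shortest alternative of which we are aware, and which we regard as folklore, combines the state-price density of [13] with the Cauchy–Schwarz bound of Hansen and Jagannathan [2]. One proves a budget inequality for the density, computes its variance, and identifies the candidate terminal wealth as an affine function of it. Uniqueness requires a further passage from terminal wealth back to the portfolio. That argument has the advantage of allowing excess returns of either sign.

The purpose of this paper is to show that, in the setting of [9], the unconstrained proof needs only one additional inequality. A long-only portfolio has a nonnegative excess return there. As a result, the quadratic function that is exact below the switching curve is still a lower bound above it, so all competitors are handled at once. The second quadratic piece and the dual process both become unnecessary, and a single identity gives the bound, its attainment and uniqueness. Completing squares and bounding costs by smooth subsolutions are classical devices [14, 15], and the optimal strategy is that of [9]. Our contribution is the use of inequality (7) below, which we have not seen in the earlier proofs.

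Section 2 states the problem. Section 3 solves a constrained LQ problem, and Section 4 deduces the theorem. Section 5 works through an example and Section 6 concludes. The Appendix proves the elementary facts needed about a finite-dimensional quadratic program.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

Throughout, we write

- $M'$ for the transpose of $M$;
- $\|v\|$ for the Euclidean norm of a vector $v$;
- $v\ge0$, or $v\in\mathbb R^m_+$, when all components of $v$ are nonnegative;
- $y^+=\max(y,0)$ and $y^-=\max(-y,0)$ for real $y$.

Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions. The filtration may be larger than the one generated by $W$. The set $L^2_{\mathcal F}(0,T;\mathbb R^m_+)$ consists of the measurable, adapted, $\mathbb R^m_+$-valued processes $u$ with $E\int_0^T\|u(t)\|^2dt<\infty$. Processes equal $dt\otimes d\mathbb P$-almost everywhere are identified. The argument $t$ is often omitted.

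Besides Itô's formula, we use two textbook facts (see [14, Chapter 1]).

- Consider a stochastic differential equation whose coefficients are uniformly Lipschitz in the state and, at state zero, are adapted and square-integrable on $[0,T]\times\Omega$. For a deterministic initial value it has a unique solution $Y$, and $E\sup_{t\le T}|Y(t)|^2<\infty$.
- An Itô integral $\int_0^T\varphi'dW$ has mean zero whenever $E(\int_0^T\|\varphi\|^2dt)^{1/2}<\infty$. This follows from the Burkholder–Davis–Gundy inequality.

### 2.2 Problem Formulation

The market has a bond with interest rate $r(t)$, and $m$ stocks with appreciation rates $b_i(t)$ and $m\times m$ volatility matrix $\sigma(t)$. Let $B(t)$ be the column vector with components $b_i(t)-r(t)$. If $u_i(t)$ is the amount held in stock $i$, the wealth satisfies

$$
dX=(rX+B'u)\,dt+u'\sigma\,dW,\qquad X(0)=X_0. \tag{1}
$$

The following assumptions, both taken from [9], are in force throughout.

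**Assumption 2.1** The functions $r,b,\sigma$ are deterministic, Borel and bounded on $[0,T]$. For some $\delta>0$, we have $\sigma(t)\sigma(t)'\ge\delta I$ and $b_i(t)>r(t)$ for all $t$ and $i$.

**Assumption 2.2** The target mean $d$ satisfies $d\ge z$, where $z:=X_0e^{\int_0^Tr(s)ds}$.

**Definition 2.1** The *admissible* portfolios are the elements of $L^2_{\mathcal F}(0,T;\mathbb R^m_+)$. An *efficient strategy* is a solution of

$$
\min\ \operatorname{Var}X(T)\quad\text{subject to}\quad EX(T)=d,\quad u\text{ admissible}. \tag{2}
$$

The *efficient frontier* is the optimal value of (2) as a function of $d\ge z$.

## 3 A Constrained Stochastic LQ Problem

In this section we minimize $E[Y(T)^2]$ over admissible $u$, where

$$
dY=(rY-B'u)\,dt-u'\sigma\,dW,\qquad Y(0)=y_0\ge0. \tag{3}
$$

In Section 4, $Y$ will be the amount by which wealth falls short of a discounted target.

### 3.1 Completion of Squares

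As in [9, 13], set

$$
\bar\pi(t):=\arg\min_{\pi\ge0}\tfrac12\|\sigma(t)^{-1}(\pi+B(t))\|^2,\qquad
\bar\theta:=\sigma^{-1}(\bar\pi+B). \tag{4}
$$

Write also

$$
k:=(\sigma\sigma')^{-1}(\bar\pi+B),\qquad \rho:=\|\bar\theta\|^2 .
$$

By Lemma A.1 in the Appendix, these functions are bounded and Borel, and the first-order conditions for (4) are $k\ge0$ and $\bar\pi'k=0$. Consequently

$$
\sigma'k=\bar\theta,\qquad B'k=(\bar\pi+B)'k=\bar\theta'\sigma'k=\rho. \tag{5}
$$

Let $y\in\mathbb R$ and $u\ge0$. Since $B'u\ge0$ and $\bar\pi'u\ge0$,

$$
yB'u\ \le\ |y|\,(\bar\pi+B)'u\ =\ |y|\,\bar\theta'\sigma'u. \tag{6}
$$

Hence we can complete the square:

$$
Q(t,y,u):=\|\sigma'u\|^2-2yB'u+\rho y^2\ \ge\ \big\|\sigma'(u-|y|k)\big\|^2 . \tag{7}
$$

Moreover, (5) gives $Q(t,y,yk)=0$.

### 3.2 Optimal Control

Let $P(t):=e^{\int_t^T(2r-\rho)ds}$. For any admissible $u$, Itô's formula gives

$$
d(PY^2)=P\,Q(t,Y,u)\,dt-2PY\,u'\sigma\,dW .
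$$

The stochastic integral has mean zero, because $P$ and $\sigma$ are bounded and

$$
E\Big(\int_0^TY^2\|u\|^2dt\Big)^{1/2}\le\Big(E\sup_{t\le T}Y^2\Big)^{1/2}\Big(E\int_0^T\|u\|^2dt\Big)^{1/2}<\infty .
$$

Therefore

$$
E[Y(T)^2]=P(0)y_0^2+E\int_0^TP\,Q(t,Y,u)\,dt\ \ge\ P(0)y_0^2. \tag{8}
$$

To attain this bound, take the nonnegative process

$$
Y^*(t):=y_0\exp\Big\{\int_0^t\big(r-\tfrac32\rho\big)ds-\int_0^t\bar\theta'dW\Big\}, \tag{9}
$$

which solves the linear equation $dY^*=(r-\rho)Y^*dt-Y^*\bar\theta'dW$. The control $u^*:=kY^*$ is nonnegative and square-integrable, and by (5) its state in (3) is $Y^*$. Since $Q(t,Y^*,u^*)=0$, equality holds in (8). Taking expectations in the linear equation gives

$$
EY^*(T)=y_0\,e^{\int_0^T(r-\rho)ds}. \tag{10}
$$

Finally, substituting either $u=kY^+$ or $u=k|Y|$ in (3) produces an equation with Lipschitz coefficients. As $Y^*\ge0$, it is the unique solution of each. The first equation shows that the feedback $kY^+$ generates $u^*$. The second shows that $u^*$ is the only minimizer, because equality in (8) forces $u=k|Y|$ by (7). We have proved the following.

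**Proposition 3.1** *For $y_0\ge0$, the minimum of $E[Y(T)^2]$ is $P(0)y_0^2$. It is attained only by the control $u^*$ generated by the feedback $u=kY^+$. The optimal state is (9), and its terminal mean is (10).*

**Remark 3.1** Negative initial states are not needed for the main theorem, but they are easily included. If $y_0<0$, then $B'u\ge0$ gives $EY(T)\le y_0e^{\int_0^Tr\,ds}<0$, and so $E[Y(T)^2]\ge y_0^2e^{2\int_0^Tr\,ds}$. The control $u=0$ attains this bound, and it is the control that the feedback $kY^+$ now generates. The same arguments apply on any interval $[t,T]$. Thus $kY^+$ is optimal from every initial pair $(t,y)$, with value

$$
P(t)(y^+)^2+e^{2\int_t^Tr\,ds}(y^-)^2 .
$$

This section used only $B\ge0$ and no sign condition on $r$. An additional bounded deterministic drift $f$ in (3) is removed by adding $\int_t^Tf(v)e^{-\int_t^vr\,ds}dv$ to the state. For bounded, uniformly non-degenerate coefficients, we therefore also recover the value function and optimal feedback of [9, Section 3 and Theorem 4.1].

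## 4 Efficient Strategies and Efficient Frontier

We now return to problem (2). Since $\bar\pi+B$ has positive components, $R:=\int_0^T\rho\,ds$ is positive. Set

$$
\mu^*:=\frac{d-z}{1-e^{R}}\le0,\qquad Y(t):=(d-\mu^*)e^{-\int_t^Tr\,ds}-X(t).
$$

By (1), $Y$ satisfies (3). Because $d-z-\mu^*=-\mu^*e^R$, its initial value is

$$
y_0=-\mu^*e^{R-\int_0^Tr\,ds}\ge0,\qquad\text{so that}\qquad P(0)y_0^2=(\mu^*)^2e^R .
$$

The constraint $EX(T)=d$ reads $EY(T)=-\mu^*$, and (10) shows that $u^*$ satisfies it. For every admissible $u$ satisfying it, Proposition 3.1 gives

$$
\operatorname{Var}X(T)=E[Y(T)^2]-(\mu^*)^2\ \ge\ (\mu^*)^2(e^R-1)=\frac{(d-z)^2}{e^R-1},
$$

with equality exactly when $u=u^*$. This proves the main theorem, which is [9, Theorem 4.2] together with uniqueness.

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, problem (2) has exactly one efficient strategy. It is generated by the feedback*

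$$
u^*(t,X)=(\sigma(t)\sigma(t)')^{-1}\big[\bar\pi(t)+B(t)\big]\Big[(d-\mu^*)e^{-\int_t^Tr(s)ds}-X\Big]^+, \tag{11}
$$

*where $\bar\pi$ and $\bar\theta$ are given by (4) and*

$$
\mu^*=\frac{d-X_0e^{\int_0^Tr(s)ds}}{1-e^{\int_0^T\|\bar\theta(s)\|^2ds}} .
$$

*The efficient frontier is*

$$
\operatorname{Var}X(T)=\frac{\big(d-X_0e^{\int_0^Tr(s)ds}\big)^2}{e^{\int_0^T\|\bar\theta(s)\|^2ds}-1}. \tag{12}
$$

**Remark 4.1** The exponents involve $\bar\theta$, the vector defined in [9, (33)]. In general it differs from the unconstrained market price of risk $\theta=\sigma^{-1}B$; see Section 5.

**Remark 4.2** The sign of $B$ is essential to (7). If $m=1$ and $B<0$, then $\bar\theta=0$, and $Q(t,y,u)<0$ for $y<0$ and small $u>0$. Such markets are excluded in [9] and here. They are covered by the methods of [3, 4].

## 5 An Example

The three-stock market of [9, Section 5] shows what the absolute value in (7) does. There $r=0.02$ and

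$$
B=\frac1{100}\begin{bmatrix}2\\3\\4\end{bmatrix},\qquad
\sigma=\begin{bmatrix}1&0&2/3\\0&1&0\\0&0&2/3\end{bmatrix}.
$$

The choice $\bar\pi=(0.02,0,0)'$ gives $\bar\theta=(0,0.03,0.06)'$ and $k=(0,0.03,0.09)'$. Since $k\ge0$ and $\bar\pi'k=0$, it solves the convex program (4). Thus $\rho=0.0045$, whereas $\|\theta\|^2=0.0049$.

The ordinary completion of squares is

$$
Q=\|\sigma'(u-yk)\|^2+0.04\,y\,u_1 .
$$

Its remainder is negative when $y<0$ and $u_1>0$, that is, when a competitor holds the first stock after overshooting the target. With $|y|$ in the square, we have instead

$$
Q-\|\sigma'(u-|y|k)\|^2=0.04\,y^+u_1+y^-\,(0.12\,u_1+0.12\,u_2+0.16\,u_3),
$$

which is nonnegative for all $y$ and all $u\ge0$. Theorem 4.1 gives the frontier

$$
\operatorname{Var}X(T)=\frac{(d-X_0e^{0.02T})^2}{e^{0.0045T}-1}.
$$

## 6 Conclusion

With deterministic coefficients and positive excess returns, the no-shorting mean-variance problem is solved by the same calculation as the unconstrained one, with inequality (7) in place of an identity. The value function is not smooth, but the proof needs only a smooth lower bound that is exact along the optimal wealth process. The argument does not address random coefficients or excess returns of arbitrary sign.

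## Appendix

### Convex analysis

The first-order conditions below are standard; compare [9, 13]. We include a proof, together with the measurability needed in Section 3.

**Lemma A.1** *For an invertible matrix $\sigma$ and a vector $B$, the function $h(\pi)=\frac12\|\sigma^{-1}(\pi+B)\|^2$ has a unique minimizer $\bar\pi$ on $\mathbb R^m_+$. The vector $k=(\sigma\sigma')^{-1}(\bar\pi+B)$ satisfies $k\ge0$ and $\bar\pi'k=0$. Under Assumption 2.1, the functions $\bar\pi(\cdot)$, $\bar\theta(\cdot)$ and $k(\cdot)$ are bounded and Borel.*

*Proof.* The function $h$ is strictly convex and coercive, so it has a unique minimizer. Its gradient there is $k$. Every coordinate of $\bar\pi$ may be increased, so $k\ge0$. Every positive coordinate may also be decreased, so $k_i=0$ whenever $\bar\pi_i>0$.

Comparison with $\pi=0$ gives $\|\bar\theta\|\le\|\sigma^{-1}B\|$. Under Assumption 2.1 the matrices $\sigma(t)$ and $\sigma(t)^{-1}$ are bounded, so $\bar\theta$, $\bar\pi=\sigma\bar\theta-B$ and $k=(\sigma')^{-1}\bar\theta$ are bounded.

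Now let $(\sigma_n,B_n)\to(\sigma,B)$ with $\sigma$ invertible. The same estimate shows that the minimizers $\bar\pi_n$ are bounded. Passing to the limit in $h_n(\bar\pi_n)\le h_n(\pi)$ shows that every cluster point minimizes $h$, and so equals $\bar\pi$. Hence $\bar\pi$ is continuous in $(\sigma,B)$, and all three functions are Borel in $t$. $\square$
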